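# The Price of Exact Symmetry Breaking Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can produce outputs with less symmetry than its input if it receives an extra object from a symmetry breaking set (SBS). The natural choice is an *exact* set, whose objects keep precisely the symmetry that input and output share. Xie and Smidt found a group of order 1024 in which this choice doubles the size of the set. We determine how large the loss can be. If the smallest equivariant SBS has $m$ elements, the smallest exact one has at most $\max(m,m^2/8)$. Equality occurs for every power of two $m\ge16$, in the task of choosing a pixel of a periodic image. For compact Lie groups the worst loss is either bounded or infinite, and we characterize both cases. The only connected groups with bounded loss are tori, $SO(3)$ and $SU(2)$. For subgroups of $O(3)$ there is no loss at all. With translations this changes: the worst factor is exactly $3/2$ for planar crystals and at least $2^{n-2}$ in dimension $n$.

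## 1 Introduction

Equivariant neural networks build the symmetries of images, molecules and crystals into the model. As a result, every symmetry of an input is passed on to the output (Smidt et al., 2021). This is an obstacle when a symmetric input has several equally valid outputs of lower symmetry, as in a structural phase transition.

Xie and Smidt (2024) remove the obstacle by sampling an additional input from a set that depends only on the input and output symmetries. They measure its efficiency by its *degeneracy*, the number of objects per output. They also make a surprising observation: breaking more symmetry than the task requires can lower the degeneracy. Their evidence is one example, built from wreath products, with sets of sizes 256 and 512. It leaves open whether the saving can exceed 2, and whether it occurs for any group used in practice.

In this work, we answer both questions. We call the ratio of the best exact degeneracy to the best unrestricted degeneracy the *price* of exactness. Our main results are the following:

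1. **A sharp general bound.** Exactness at worst turns $m$ objects into $m^2/8$. The translations, rotations and reflections of a pixel grid attain this bound.
2. **A classification.** A condition on the maximal torus decides whether a compact Lie group has bounded or infinite worst price.
3. **Molecules and crystals.** Exact sets are always optimal for point groups, but not for crystallographic groups.

| Setting | Worst price |
|---|---|
| Subgroups of $O(3)$ | $1$ |
| Planar crystals | $3/2$ |
| Crystals in dimension $n\ge3$ | finite, at least $2^{n-2}$ |
| Periodic $q\times q$ images, $q=2^a\ge32$ | $q/4$ |
| Periodic grids of side $q=2^a$ in fixed dimension $n$ | $\Theta(q^{\lfloor n/2\rfloor})$ |
| $O(n)$ for $n\ge4$, and $U(n)$ for $n\ge2$ | $\infty$ |

Section 2 states the problem and gives the main example. Sections 3, 4 and 5 treat finite sets, compact Lie groups and crystals. Section 6 compares our results with earlier work.

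**Notation and background:** Appendix A collects the notation and standard facts we use, and Appendix B discusses limitations. The proofs are in Appendices C and D.

## 2 Exactness problem

We recall the framework of Xie and Smidt. The network is $G$-equivariant, the input has symmetry $S\le G$, and an output has stabilizer $K$ in $S$. There are $t=|S:K|$ symmetrically related outputs. Let $\mathrm{Cl}_S(K)$ be the set of $S$-conjugates of $K$. The generalized normalizer is
$$N=N_G(S,K)=\{g\in N_G(S): gKg^{-1}\in \mathrm{Cl}_S(K)\}.$$

An *equivariant $K$-partial SBS* is a nonempty $N$-invariant set of objects whose stabilizers in $S$ each lie inside a member of $\mathrm{Cl}_S(K)$. It is *exact* if these stabilizers belong to $\mathrm{Cl}_S(K)$, and *full* if they are trivial. We write SBS for an equivariant $K$-partial SBS.

Each $N$-orbit of an SBS is again an SBS, so it suffices to consider coset spaces $N/H$. After choosing a base point, these correspond to subgroups $H\le N$ with $H\cap S\le K$. We call such subgroups *admissible*, and *exact* if $H\cap S=K$.

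The set $N/H$ has $|N:SH|$ orbits under $S$, each contributing $|K:H\cap S|$ objects per output. Its degeneracy is therefore
$$\delta(H)=|K:H\cap S|\cdot|N:SH|,\qquad\text{and}\qquad |N/H|=t\,\delta(H).$$

**Definition 2.1 (Price of exactness).** Let $\delta$ be the minimum of $\delta(H)$ over admissible $H$, and $\delta_{\rm ex}$ the minimum over exact $H$. When $\delta$ is finite, the price is $\delta_{\rm ex}/\delta\in[1,\infty]$.

**Problem:** How large can the price be, and for which groups $G$ is it bounded?

### 2.1 Example: choosing a pixel

Let $q\ge8$ be a power of two. Let $G=(\mathbb Z/q)^2\rtimes D_4$ act on periodic $q\times q$ images. This is the periodic version of the group $p4m$ used by Cohen and Welling (2016).

**Input:** A striped image in which pixel $(x,y)$ has colour $x+y \bmod q$.

**Input symmetry:** $S=L\rtimes\langle\tau\rangle$, where $L=\{(x,-x)\}$ and $\tau(x,y)=(y,x)$.

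**Output:** Any one of the $q$ pixels of colour $0$.

**Output symmetry:** $K=\langle\tau\rangle$ for the pixel $(0,0)$.

One solution hands the network a row or a column, which crosses the stripe in a single pixel. This uses $2q$ objects and discards the mirror symmetry. Another hands it a pixel with $x+y$ even. This is exact and uses $q^2/2$ objects. We will show that no exact set is smaller, whatever kind of object it contains.

## 3 Finite symmetry breaking sets

### 3.1 The quadratic bound

An object that breaks extra symmetry may be fixed by elements of $N$ that move $K$ to its conjugates. An exact object cannot be. The next lemma measures what it costs to give up these elements.

**Lemma 3.1.** Let $H$ be admissible and let $c=|H:N_H(K)|$. Then $c\le|\mathrm{Cl}_S(K)|$, and $KN_H(K)$ is exact with degeneracy $c\,|N:SH|$. If $H$ attains $\delta<\infty$, the price is at most $\max(1,c/2)$.

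See Appendix C.1 for a proof.

**Theorem 3.2.** Let $K\le S\le G$ be any groups. Suppose the smallest SBS has finite size $m$, and let $m_{\rm ex}$ be the size of the smallest exact SBS. Then
$$m_{\rm ex}\le m\cdot\max(1,t/4)\qquad\text{and}\qquad m_{\rm ex}\le\max(m,m^2/8).$$
If $t\le7$, then $m_{\rm ex}=m$.

See Appendix C.2 for a proof. None of the three statements can be improved.

**Theorem 3.3.** In the example of Section 2.1, $t=q$, $m=2q$ and $m_{\rm ex}=q^2/2=m^2/8$. The rows and columns form a single $S$-orbit, while every exact SBS has at least $q/2$ orbits under $S$.

See Appendix C.3 for a proof.

**Remark 3.4.** Equivariance alone transfers a training example to one $S$-orbit of objects and no further. For $256\times256$ images, one example covers all 512 rows and columns. An exact set has at least 32,768 objects, and covering it takes at least 128 examples.

### 3.2 Periodic grids

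The pixel task is also the worst one for its group, and products of it give the correct growth in every dimension. Let $B_n$ be the group of signed permutation matrices.

**Theorem 3.5.** Let $G=(\mathbb Z/q)^n\rtimes B_n$ with $q$ a power of two. For fixed $n$, the largest price over all $K\le S\le G$ is $\Theta(q^{\lfloor n/2\rfloor})$. For $n=2$ and $q\ge32$ it is exactly $q/4$.

See Appendix C.4 for a proof.

## 4 Compact Lie groups

### 4.1 Point groups

For the groups tabulated by Xie and Smidt, the intuition that exact sets are best is correct. It remains correct if we add time reversal as a further factor $C_2$.

**Theorem 4.1.** Let $G$ be a closed subgroup of $SO(3)\times C_2^k$, for instance of $O(3)$. Then $\delta_{\rm ex}=\delta$ for all closed $K\le S\le G$.

See Appendix C.5 for a proof.

### 4.2 Bounded and infinite price

Most compact groups behave very differently. The pixel example uses a mirror that fixes one direction of translation and moves another. It turns out that an element of this kind is the only source of unbounded price.

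**Theorem 4.2.** Let $G$ be a compact Lie group, possibly disconnected. Let $T$ be a maximal torus with Lie algebra $\mathfrak t$.

1. Suppose some element of $N_G(T)$ acts nontrivially on $\mathfrak t$ and fixes a nonzero vector. Then there are a closed subgroup $S$ and a finite $K\le S$ with $\delta<\infty$ and $\delta_{\rm ex}=\infty$.
2. Otherwise there is a constant $C(G)$ with $\delta_{\rm ex}\le C(G)\,\delta$ for all closed $K\le S\le G$.

A connected $G$ falls under case 2 if and only if it is a torus, $SO(3)$ or $SU(2)$.

See Appendix C.6 for a proof.

### 4.3 Dimension

When the degeneracy is infinite, we can still compare the dimensions of the sets. Squaring the size then becomes doubling the dimension.

**Theorem 4.3.** Let $K\le S$ be closed subgroups of a compact Lie group. For each closed admissible $H$ there is a closed exact $H'$ with $\dim N/H'\le2\dim N/H$. For every $r\ge1$ there is an example with a full SBS of dimension $r$ in which every closed exact $H'$ has $\dim N/H'=2r$.

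See Appendix C.7 for a proof.

## 5 Crystals

We now take $G=E(n)$, the group of Euclidean isometries. The input symmetry $S$ is crystallographic and $K$ has finite index in $S$. This includes transitions that enlarge the unit cell.

**Theorem 5.1.** Let $\gamma_n$ be the supremum of the price over all such pairs with $\delta<\infty$. Then $\gamma_n$ is finite, $\gamma_2=3/2$, and $\gamma_n\ge2^{n-2}$ for $n\ge3$.

See Appendix C.8 for a proof. The planar maximum is attained by $p3m1$, the plane group of hexagonal boron nitride. In three dimensions the lower bound comes from the space group $Pmmm$. A search for optimal sets for space groups therefore cannot be restricted to exact ones.

## 6 Relation to other works

### 6.1 Symmetry breaking sets

The closest work is Section 4.5 and Appendix G of Xie and Smidt (2024), which raise the issue and give the factor 2. We know of no larger gap, and no upper bound on the gap, in the literature. Lemma 3.1 is a counted variant of their idea of merging a $K$-orbit into one object and closing under $N$. The translation between sets and subgroups comes from their complement criteria.

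### 6.2 Other symmetry breaking methods

Lawrence et al. (2025) let the set depend on the input itself, through a canonicalization. This removes the requirement of closure under $N$, so our lower bounds do not apply to their method. Goel et al. (2026) use a fixed auxiliary input with a prescribed stabilizer to reduce the equivariance of a whole model. Dym et al. (2024) prove lower bounds on frames from a continuity requirement. Our lower bounds assume no continuity.

## 7 Conclusion

We have determined the worst possible cost of keeping exactly the output symmetry, and identified the compact Lie groups for which it is bounded. Exact sets lose nothing for molecules. For periodic images they can be quadratically larger than necessary, which is the most that any group allows.

One open problem is to find $\gamma_3$, for which our lower bound is 2. Another is to measure how the extra orbits of an exact set affect training.

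## References

- T. Bröcker and T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.
- T. Cohen and M. Welling. Group equivariant convolutional networks. ICML, 2016.
- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
- A. Goel, D. Lim, H. Lawrence, S. Jegelka and N. Huang. Any-subgroup equivariant networks via symmetry breaking. arXiv:2603.19486, 2026.
- J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.
- H. Kurzweil and B. Stellmacher. *The Theory of Finite Groups*. Springer, 2004.
- H. Lawrence, V. Portilheiro, Y. Zhang and S.-O. Kaba. Improving equivariant networks with probabilistic symmetry breaking. ICLR, 2025.
- T. Smidt, M. Geiger and B. Miller. Finding symmetry breaking order parameters with Euclidean neural networks. *Physical Review Research* 3, 2021.
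- Y. Xie and T. Smidt. Equivariant symmetry breaking sets. TMLR, 2024. arXiv:2402.02681.

## A Notation and group theory

We write $D_k$ for the dihedral group of order $2k$, and set
$$E=N_G(S)\cap N_G(K),\qquad \bar E=E/K,\qquad W=N_S(K)/K.$$
For a group $X$ of affine maps, $\mathrm{Tr}(X)$ is its translation subgroup and $\mathrm{Lin}(X)$ its group of linear parts. We use Dedekind's law, $AB\cap C=A(B\cap C)$ for $A\le C$, without comment. Standard facts on maximal tori and roots can be found in Bröcker and tom Dieck (1985).

**(F1) Exact subgroups.** The definition of $N$ gives $N=SE$, so $N/S\cong\bar E/W$. An exact $H$ normalizes $H\cap S=K$ and hence lies in $E$. Exact subgroups thus correspond to subgroups $X\le\bar E$ with $X\cap W=1$, and their degeneracy is $|\bar E:WX|$. In particular:

- $\delta_{\rm ex}\le|N:S|$, by taking $X=1$.
- $\delta_{\rm ex}\le|N:S|/2$ if some element of $E\setminus S$ has its square in $K$.
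- $\delta_{\rm ex}\le|\bar E:Y|$ if every normal subgroup of $Y\le\bar E$ has a complement in $Y$. Here we take $X$ to be a complement of $W\cap Y$. This applies when $Y$ is elementary abelian.

**(F2) Translations.** If a translation $v$ normalizes $X$ and $g\in\mathrm{Lin}(X)$, then the commutator $(1-g)v$ lies in $\mathrm{Tr}(X)$. Put $p=|\mathrm{Lin}(S)|$ and $\pi=\sum_{g\in\mathrm{Lin}(S)}g$. Summing over $g$ gives $(p-\pi)v\in\mathrm{Tr}(S)$ for all $v\in\mathrm{Tr}(N)$.

**(F3) Gaschütz's theorem** (Kurzweil and Stellmacher, 2004, Section 3.3). Let $A\le Y\le X$ be finite groups, with $A$ abelian and normal in $X$ and $\gcd(|A|,|X:Y|)=1$. If $A$ has a complement in $Y$, then it has one in $X$.

**(F4) Divisible groups.** Tori and real vector spaces have no proper subgroups of finite index.

**(F5) Closed subgroups of $SO(3)$.** A nontrivial group of rotations about one axis has normalizer $O(2)$. The group $D_2$ has index 6 in its normalizer. Every other nontrivial closed subgroup is nonabelian and has index at most 2 in its normalizer.

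## B Limitations

Our results concern sets that depend only on $S$ and $\mathrm{Cl}_S(K)$. The lower bounds hold for objects of any type. The upper bounds allow arbitrary coset spaces, and a fixed feature space may not realize all of them. We count objects and orbits, and make no claim about the generalization of a particular trained network. For crystals with $n\ge3$, our upper and lower bounds do not match.

## C Proofs

### C.1 Proof of Lemma 3.1

The group $H$ permutes $\mathrm{Cl}_S(K)$, and $c$ is the length of the orbit of $K$.

Let $H'=KN_H(K)$. Since $H\cap S\le K$, we have $H'\cap S=K$ and $H\cap S\le N_H(K)$. The second fact gives $|SH:SH'|=c$, so $\delta(H')=c\,|N:SH|$.

Now let $H$ attain $\delta$. If $H$ is exact, the price is 1. Otherwise $\delta\ge2|N:SH|$, and the price is at most $c/2$. ∎

### C.2 Proof of Theorem 3.2

Assume $m_{\rm ex}>m$. Let $H$ attain $\delta$, with $c$ and $H'$ as above. Then $H$ is not exact, so $m=t\delta\ge2t$. Also $|W|\ge2$, since otherwise $E$ is exact with degeneracy 1. Hence
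$$c\le|\mathrm{Cl}_S(K)|=t/|W|\le t/2.$$
Lemma 3.1 gives $m_{\rm ex}\le mc/2\le mt/4\le m^2/8$.

Suppose in addition that $t\le7$. The price exceeds 1, so $c\ge3$, which forces $c=3$ and $|W|=2$. In $(E\cap SH)/K$, the subgroup $W\cdot(H'/K)$ has index $|SH:SH'|=3$ and splits over $W$. By (F3), $W$ has a complement in $(E\cap SH)/K$. Its preimage is exact with degeneracy $|N:SH|<\delta$, a contradiction. ∎

### C.3 Proof of Theorem 3.3

The $2q$ rows and columns form a $G$-invariant set. The group $L$ permutes the rows transitively, and $\tau$ exchanges rows with columns. As $|S|=2q$, the action of $S$ is free and transitive. This is a full SBS of degeneracy 2.

Let $\Delta=\{(x,x)\}$ and $z=(q/2,q/2)$. The normalizer of $K$ is the centralizer of $\tau$, namely $\Delta\rtimes\{\pm1,\pm\tau\}$. This group normalizes $S$, so it equals $E$. It has order $4q$, and $E\cap S=\langle z,\tau\rangle$ has order 4. Therefore $|N:S|=q$.

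Let $H$ be exact, so that $H\le E$. Since $z\in S\setminus K$, we have $z\notin H$. Every nontrivial subgroup of the cyclic 2-group $\Delta$ contains $z$. Thus $H\cap\Delta$ is trivial and $|H|\le4$. It follows that
$$|N:SH|=q/|H:K|\ge q/2,$$
with equality for $H=\{\pm1,\pm\tau\}$.

Hence $\delta_{\rm ex}=q/2$. Degeneracy 1 would force exactness, so $\delta=2$. Multiplying by $t=q$ gives the sizes. ∎

### C.4 Proof of Theorem 3.5

Write $T=(\mathbb Z/q)^n$, $b=|B_n|$ and $r=\lfloor n/2\rfloor$.

**Upper bound.** Let $H$ attain $\delta$, and take $p$ and $\pi$ from (F2). Over $\mathbb Q$ the matrix $\pi/p$ is a projection. So one of the integer matrices $\pi$ and $p-\pi$ has rank at most $r$. By Smith normal form, its image on $T$ has at most $q^r$ elements. Its kernel $U$ on $H\cap T$ thus has index at most $q^r$.

Let $v\in U$. If $\pi v=0$, then $pv\in H\cap S\le K$ by (F2). If $(p-\pi)v=0$, then $pv=\pi v$ centralizes $S$. In either case $pU\le N_H(K)$. By Lemma 3.1, the price is at most
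$$|H:pU|\le b\cdot q^r\cdot p^n\le b^{n+1}q^r.$$

**Lower bound.** Take the product of $r$ copies of the pixel example on disjoint pairs of coordinates. Then $S=L^rK$ and $K=\langle\tau\rangle^r$.

Since $K\cap T$ is trivial, a translation normalizes $K$ only if it centralizes $K$. These translations form $C=\Delta^r\times(\mathbb Z/q)^{n-2r}$. The group $L^r$ is transitive on $\mathrm{Cl}_S(K)$, so $N\cap T=L^r+C$, which has order $q^n/2^r$.

The group $H=\{(2x,0)\}^r\times(\mathbb Z/q)^{n-2r}$ meets $S$ trivially, and $SH\supseteq N\cap T$. Hence $\delta\le2^rb$.

An exact $H'$ has $H'\cap T\le C$. It meets $\Delta^r$ trivially, because every involution of $\Delta^r$ lies in $S\setminus K$. So $|H'|\le bq^{n-2r}$ and $|SH'|\le bq^{n-r}$. Therefore $\delta_{\rm ex}\ge q^r/(2^rb)$, and the price is at least $q^r/(4^rb^2)$.

**The case $n=2$, $q\ge32$.** By Theorem 3.3, only the upper bound remains. We may assume $\delta\ge2$.

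If $-1\in\mathrm{Lin}(S)$, then $|\mathrm{Tr}(N):\mathrm{Tr}(S)|\le4$ by (F2), and $|\mathrm{Lin}(N):\mathrm{Lin}(S)|\le4$. So $\delta_{\rm ex}\le16$ and the price is at most $8\le q/4$.

Otherwise $\mathrm{Lin}(S)\le\{1,\sigma\}$ for a reflection $\sigma$. If $K\le T$, then $|\mathrm{Cl}_S(K)|\le2$ and the price is 1. If not, then $S=\mathrm{Tr}(S)K$. Translations fixed by $\sigma$ centralize $K$, so
$$|\mathrm{Cl}_S(K)|\le|(1-\sigma)\mathrm{Tr}(S)|.$$
When this is at most $q/2$, Lemma 3.1 applies. It exceeds $q/2$ only if $\sigma=\pm\tau$ and $\mathrm{Tr}(S)$ contains some $v=(x,y)$ with $x+y$ odd. Then $v$ and $\sigma v$ have odd determinant and generate $T$, so $\delta_{\rm ex}\le|N:S|\le4$. ∎

### C.5 Proof of Theorem 4.1

Let $Z=C_2^k$ and let $\rho$ be the projection to $SO(3)$. If $\rho(S)$ is abelian, so is $S$, and Lemma 3.1 applies with $c=1$.

Otherwise, choose a complement $Y$ of $S\cap Z$ in $N\cap Z$. Then $KY$ is exact and $SY\supseteq N\cap Z$. By (F5),
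$$\delta_{\rm ex}\le|N:SY|=|\rho(N):\rho(S)|\le2.$$
Every admissible subgroup that is not exact has degeneracy at least 2, so $\delta_{\rm ex}=\delta$. ∎

### C.6 Proof of Theorem 4.2

**Part 1: the construction.** The group $N_G(T)/T$ is finite. Passing to a power, we obtain $g\in N_G(T)$ that acts on $T$ by an automorphism $w$ of prime order $\ell$ and fixes a nonzero vector of $\mathfrak t$.

Let $T^+$ be the identity component of the fixed subgroup of $w$, and let $T^-=(1-w)T$. Both are nontrivial tori. Their product is $T$ and their intersection is finite.

Some power $g^k$ lies in $T$ and is fixed by $w$. After replacing $k$ by a multiple, $g^k\in T^+$. Multiplying $g$ by a $k$th root of $g^{-k}$ in $T^+$, we may assume that $g$ has finite order.

Let $\Lambda_0=T^+[M]\,T^-[M]$, where $[M]$ denotes $M$-torsion. As $M$ becomes more divisible, these groups exhaust the torsion of $T$, which is dense. So we can choose $M$ such that:

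- $T^+\cap T^-\le T^+[M]$;
- $\langle g\rangle\cap T\le\Lambda_0$;
- no root of $G$ is trivial on $\Lambda_0$.

By the first condition, $T/\Lambda_0=A^+\times A^-$, where $A^\pm=T^\pm/T^\pm[M]$.

A group of order $\ell$ acting on the nonzero $\mathbb F_\ell$-space $A^-[\ell]$ fixes a nonzero vector. Let $z^-$ be such a vector for $w$, and let $z^+\in A^+$ have order $\ell$. There is a continuous homomorphism $\varphi:A^+\to A^-$ with $\varphi(z^+)=z^-$. To obtain it, compose a character sending $z^+$ to $1/\ell\in\mathbb R/\mathbb Z$ with a homomorphism $\mathbb R/\mathbb Z\to A^-$ sending $1/\ell$ to $z^-$.

Let $\Lambda$ and $U$ be the preimages in $T$ of $\langle(z^+,z^-)\rangle$ and of the graph of $\varphi$. The element $g$ normalizes $\Lambda$ and $T^-$. Define
$$K=\Lambda\langle g\rangle,\qquad S=T^-K.$$
Then $K$ is finite, $K\cap T=\Lambda$, and $S\cap T$ is the preimage of $\langle z^+\rangle\times A^-$.

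**Part 1: $\delta$ is finite.** The torus $T^+$ centralizes $S$ and $T^-\le S$, so $T\le N$.

Let $\mathfrak n$ and $\mathfrak s$ be the Lie algebras of $N_G(S)$ and $S$. The compact group $S$ acts trivially on $\mathfrak n/\mathfrak s$, so complete reducibility gives $\mathfrak n=\mathfrak s+\mathfrak n^S$. Since no root is trivial on $\Lambda_0\le S$, we have $\mathfrak n^S\subseteq\mathfrak t$. Hence $\mathfrak n=\mathfrak t$, and $|N:T|$ is finite.

By construction, $U\cap S=\Lambda$ and $UT^-=T$. So $U$ is admissible and $\delta(U)\le|K:\Lambda|\cdot|N:T|<\infty$.

**Part 1: $\delta_{\rm ex}$ is infinite.** Every $u\in E\cap T$ has $(1-w)u\in\Lambda$. Thus $T^+$ has finite index in $E$. Since $T^+\cap S$ is finite, $E\cap S$ is finite too.

By (F1), an exact $H$ of finite degeneracy would therefore have finite index in $E$. By (F4) it would contain $T^+$. But a lift of $z^+$ to $T^+$ lies in $S\setminus K$, contradicting $H\cap S=K$.

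**Part 2.** By (F1) and Lemma 3.1, the price is at most $|N:S|$ and at most $|N:C_N(S)|$. We bound one of these in terms of $G$.

First suppose that the identity component $G^0$ is $T$. If $S$ centralizes $T$, then $|N:C_N(S)|\le|G:T|$. Otherwise some $s\in S$ acts on $T$ with order $k\le|G:T|$ and fixes no nonzero vector of $\mathfrak t$. Then $1+s+\dots+s^{k-1}$ vanishes on $\mathfrak t$, and hence on $T$. In additive notation, each $v\in N\cap T$ satisfies
$$kv=\sum_{i=0}^{k-1}(1-s^i)v\in S.$$
So $(N\cap T)/(S\cap T)$ lies in the $k$-torsion of the torus $T/(S\cap T)$. This gives $|N:S|\le|G:T|^{1+\dim T}$.

Now suppose $G^0$ is nonabelian. A root reflection fixes a hyperplane of $\mathfrak t$, so the hypothesis forces $\dim T=1$. Thus $G^0$ is $SO(3)$ or $SU(2)$. The adjoint map $\rho:G\to SO(3)$ has a finite kernel $Z$ centralizing $G^0$, and $G=G^0Z$. By (F5) there are three cases.

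- If $\rho(S)$ is trivial, then $G^0$ centralizes $S$, so $|N:C_N(S)|\le|Z|$.
- If $\rho(S)$ is a nontrivial group of rotations about one axis, then $S\le T'Z$ for a maximal torus $T'$. This torus centralizes $S$, and $|N:T'|\le2|Z|$.
- Otherwise $|N:S|\le6|Z|$.

Finally, the root reflection argument shows that a connected group in case 2 is a torus, $SO(3)$ or $SU(2)$. Conversely, in these groups $N_G(T)$ acts on $\mathfrak t$ by $\pm1$. ∎

### C.7 Proof of Theorem 4.3

Take $H'=KN_H(K)$. The space $H/N_H(K)$ embeds in $N/E\cong S/N_S(K)$, and $H\cap S\le N_S(K)$. Hence
$$\dim H/N_H(K)\le\dim S/(H\cap S)\le\dim N/H.$$
It follows that $\dim N/H'\le\dim N/N_H(K)\le2\dim N/H$.

For sharpness, replace $\mathbb Z/q$ by $\mathbb R/\mathbb Z$ in the definitions of $L$ and $\Delta$, and take
$$G=((\mathbb R/\mathbb Z)^2\rtimes\langle\tau\rangle)^r,\qquad S=(L\rtimes\langle\tau\rangle)^r,\qquad K=\langle\tau\rangle^r.$$
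Then $E=(\Delta\times\langle\tau\rangle)^r$ and $N=G$. The $r$-tuples of horizontal or vertical circles form a full SBS of dimension $r$.

The identity component of a closed exact $H'$ is a subtorus of $\Delta^r$. It contains no involution, as these lie in $S\setminus K$, so it is trivial. Thus $\dim N/H'=2r$. ∎

### C.8 Proof of Theorem 5.1

Here and in Appendix D, write $L=\mathrm{Tr}(S)$ and $M=\mathrm{Tr}(N)$. Let $V$ be the space of translations fixed by $\mathrm{Lin}(S)$. It centralizes $S$, so $V\le N$.

**Finiteness.** A subgroup $H$ attaining $\delta$ has finite index $t\delta$ in $N$. By (F4) it contains $V$, so
$$V\cap S\le K.\tag{1}$$
Thus $KV$ is exact, and $\delta_{\rm ex}\le|N:SV|$.

The group $\mathrm{Lin}(N)$ is orthogonal and preserves $L$. Its order is therefore at most $\beta_n$, the largest order of a finite subgroup of $GL_n(\mathbb Z)$. By (F2), $M/(L+V)$ lies in the $p$-torsion of the torus $\mathbb R^n/(L+V)$. Hence $|N:SV|\le\beta_n^{n+1}$.

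**Reflection groups.** In both examples below, $S$ is generated by the reflections in the faces of a tile, either a box or an equilateral triangle. It permutes the resulting tiles freely and transitively (Humphreys, 1990, Chapter 4). Its normalizer permutes the mirrors, and hence the tiles. So $N_G(S)=S\rtimes B$, where $B$ is the symmetry group of one tile.

**Lower bound for $n\ge3$.** Take a box with distinct side lengths, and use coordinates in which it is $[0,\frac12]^n$. Then $L=\mathbb Z^n$ and
$$S=L\rtimes\{\pm1\}^n,\qquad N_G(S)=\tfrac12L\rtimes\{\pm1\}^n.$$
With $u=(1,\dots,1)$, define the lattices
$$K=8L+2\mathbb Zu,\qquad K'=8L+4\mathbb Zu.$$
Conjugation acts on $K$ through linear parts, so $N=N_G(S)$ and $|N:S|=2^n$. The lattice $K'$ has index 2 in $K$ and is invariant under all sign changes. Hence $K'B$ is admissible with degeneracy 2.

Let $H$ be exact. Each $g\in\mathrm{Lin}(H)$ preserves $K$, so $gu$ is a multiple of $u$ modulo 4. This forces $g=\pm1$. Each $v\in\mathrm{Tr}(H)$ has $2v\in H\cap S=K\subseteq2L$, so $v\in H\cap L=K$. Thus $|H:K|\le2$ and $\delta_{\rm ex}\ge2^{n-1}$.

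**Lower bound for $n=2$.** Take the triangle. Then $S=p3m1$ and $B\cong D_3$. Exactly three lattices lie strictly between $6L$ and $3L$, and the rotations of order 3 in $S$ permute them cyclically. Let $K$ be one of them. Then $N=N_G(S)$, and $(6L)B$ is admissible with degeneracy 2.

Let $H$ be exact. By (F2), applied to the two rotations of order 3, we have $3M\subseteq L$. So each $v\in\mathrm{Tr}(H)$ has $3v\in K\subseteq3L$, and hence $v\in H\cap L=K$. Therefore $H/K\cong\mathrm{Lin}(H)\le D_6$. This group preserves $K$, so it has no element of order 3. It also embeds in $N/S\cong D_3$. Thus $|H:K|\le2$ and $\delta_{\rm ex}\ge3$.

The matching upper bound is proved in Appendix D. ∎

## D Classification of the planar cases

We show that the price is at most $3/2$ for every wallpaper group. If $\delta=1$ the price is 1, so it suffices to prove $\delta_{\rm ex}\le3$. By Lemma 3.1, it also suffices to prove $|\mathrm{Cl}_S(K)|\le3$.

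Write $\Lambda=\mathrm{Tr}(K)$. Recall that an orthogonal group preserving a planar lattice lies in a copy of $D_4$ or $D_6$. For a rotation $g$ of order $2,3,4,6$, the determinant of $1-g$ is $4,3,2,1$ respectively. By (F2), $|M:L|$ divides this number when $g\in\mathrm{Lin}(S)$, and $|\mathrm{Tr}(E):\Lambda|$ divides it when $g\in\mathrm{Lin}(K)$.

### D.1 The output has a nontrivial rotation

Let $U=\mathrm{Tr}(E)/\Lambda$. This is a normal subgroup of $\bar E$ with quotient $\mathrm{Lin}(E)/\mathrm{Lin}(K)$. In each case we find a subgroup of index at most 3 to which the last item of (F1) applies.

Suppose $-1\notin\mathrm{Lin}(K)$. The rotation then has order 3, so $|U|$ divides 3. The quotient $\bar E/U$ is a section of $D_6/C_3\cong C_2^2$. A Sylow 2-subgroup of $\bar E$ is therefore elementary abelian of index at most 3.

Suppose $-1\in\mathrm{Lin}(K)$. Then $U\le\frac12\Lambda/\Lambda$ is elementary abelian, and we are done if its index is at most 3. Otherwise $\mathrm{Lin}(K)=\{\pm1\}$ and $\mathrm{Lin}(E)$ is $D_4$ or $D_6$. With the origin at a half-turn centre of $K$,
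$$\bar E\le(\tfrac12\Lambda/\Lambda)\rtimes(\mathrm{Lin}(E)/\{\pm1\}).$$

- For $D_4$, the lattice $\Lambda$ is square, and the reflections in its axes act trivially on $\frac12\Lambda/\Lambda$. The elements of $\bar E$ with diagonal linear part form an elementary abelian subgroup of index 2.
- For $D_6$, the displayed group is the symmetric group on the four points of $\frac12\Lambda/\Lambda$. The even permutations in $\bar E$ form a subgroup of index 2, isomorphic to $C_3$ or $A_4$. Every normal subgroup of either group has a complement.

### D.2 The output has no nontrivial rotation

Now $\mathrm{Lin}(K)$ is trivial or equals $\{1,\sigma\}$ for a reflection $\sigma$. We go through the possibilities for $\mathrm{Lin}(S)$.

**Rotations only.** Here $K=\Lambda$, which is normalized by all translations and half-turns. So $|\mathrm{Cl}_S(K)|\le3$.

**One reflection.** Here $V$ is a line, and $N$ acts on $\mathbb R^2/V$ with some kernel $C$. By (1), $C\cap S=V\cap S\le K$, so $KC$ is exact. The image of $S$ is a discrete infinite dihedral group, which has index 2 in its normalizer in $E(1)$. Thus $\delta_{\rm ex}\le|N:SC|\le2$.

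**$D_2$.** If $K=\Lambda$, then $|\mathrm{Cl}_S(K)|\le2$. Otherwise $\mathrm{Lin}(E)$ centralizes $\sigma$ and lies in $D_2$. So $N/S\cong M/L$ with $M\subseteq\frac12L$, and we are done unless $M=\frac12L$.

In that case (F2) shows that the projection $(1-\sigma)/2$ maps $L$ into itself. Hence $L=\mathbb Za\oplus\mathbb Zb$ with $\sigma a=-a$ and $\sigma b=b$. The translation $b/2$ centralizes $K$ and lies in $E\setminus S$. We now find an element of $E\setminus S$ whose square is in $K$.

- If $E$ contains a half-turn, then either it or its product with $b/2$ is a half-turn outside $S$.
- Otherwise $E=K\,\mathrm{Tr}(E)$, so $M=L+\mathrm{Tr}(E)$. Subtracting multiples of $b/2$, we find $v=\alpha a\in\mathrm{Tr}(E)$ with $\alpha\in\frac12+\mathbb Z$. Then $v\notin S$, and $2v=(1-\sigma)v\in\Lambda$ by (F2).

By (F1), $\delta_{\rm ex}\le2$.

**$D_3$.** Here $|N:S|\le3\cdot2$. The group $S$ is $p3m1$ or $p31m$, and both have the form $L\rtimes D_3$. If $K=\Lambda$, let $v=0$. Otherwise $K=\Lambda\langle k\rangle$ with $k(x)=\sigma x+v$ and $v\in L$. The half-turn $x\mapsto v-x$ normalizes $S$ and $\Lambda$, and in the second case it conjugates $k$ to $k^{-1}$. It therefore lies in $E\setminus S$, and $\delta_{\rm ex}\le3$ by (F1).

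**$D_4$ or $D_6$.** Here $\mathrm{Lin}(N)=\mathrm{Lin}(S)$ and $|M:L|\le2$. So $\delta_{\rm ex}\le|N:S|\le2$.

This covers all cases and proves $\gamma_2\le3/2$. ∎
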